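# A SHORT CONVERGENCE PROOF FOR AN INERTIAL PROJECTION AND CONTRACTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the algorithm of Zhang, Zhao and Lv converges weakly to a fixed point of a nonexpansive mapping that also solves a monotone variational inequality, when such a point exists. One inequality for a nonnegative energy replaces the usual three-stage treatment of inertia. The inertial parameters may vary arbitrarily in $[0,\alpha]$ with $\alpha<1/3$, and the other parameters keep their original ranges. We assume that the operator is hemicontinuous and that the step sizes are bounded away from zero. The original statement omits these two conditions, and we show that it is false if either is left out.

**Keywords.** Inertial algorithm; Projection and contraction method; Variational inequality; Nonexpansive mapping; Weak convergence.

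**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C33.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$, with metric projection $P_C$. We are given a nonexpansive mapping $S:H\to H$ and a monotone mapping $F:H\to H$, so that
$$\|Sx-Sy\|\le\|x-y\|,\qquad \langle F(x)-F(y),x-y\rangle\ge0,\qquad\forall x,y\in H.$$
We call $F$ *hemicontinuous on $C$* if, for all $x,y\in C$,
$$\lim_{t\downarrow0}\langle F(x+t(y-x)),y-x\rangle=\langle F(x),y-x\rangle .$$

The problem, called a quasi-variational inequality in [16], is to find $x^*\in C$ such that
$$Sx^*=x^*,\qquad\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Its solution set is written $SOL(C,S,F)$. The requirement $x^*\in C$ is implicit in [16].

When $S=I$, a classical way to solve (1.1) is Korpelevich's extragradient method [10], which projects onto $C$ twice per step. The projection and contraction methods of He [8], Solodov and Tseng [14] and Sun [15] replace the second projection by an explicit correction. Dong, Cho, Zhong and Rassias [7] combined this correction with the inertial step of Alvarez and Attouch [1],
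$$w_k=x_k+\alpha_k(x_k-x_{k-1}),$$
and also treated a fixed point constraint. Zhang, Zhao and Lv [16] then proposed Algorithm 3.1 below. Their main result, [16, Theorem 3.1], asserts its weak convergence.

The main difficulty is that inertia destroys the monotonicity of $\|x_k-u\|$ for a solution $u$. The standard remedy, due to [1], has three stages.

1. For nondecreasing $\{\alpha_k\}$, one shows that an energy of the form $\|x_k-u\|^2-a_k\|x_{k-1}-u\|^2+c_k\|x_k-x_{k-1}\|^2$ is nonincreasing.
2. Since this energy has no evident sign, one bounds it below by a separate argument. This gives $\sum\|x_k-x_{k-1}\|^2<\infty$.
3. A second recursion, for the positive part of $\|x_k-u\|^2-\|x_{k-1}-u\|^2$, shows that $\|x_k-u\|$ converges.

In [16], the first two stages are carried out and the third is quoted as Lemma 2.2. All three appear in the separator-projection framework of Alves, Geremia and Marcavillaca [2]. They also appear in Maulén, Fierro and Peypouquet [11, Lemma 2 and Theorem 4], the most economical earlier treatment known to us; see [6] for an extension.

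In this paper, the three stages are replaced by the single inequality (2.4). It concerns the energy
$$\|x_k-u\|^2+[\langle x_k-x_{k-1},x_k-u\rangle]_++\tfrac12\|x_k-x_{k-1}\|^2,\qquad [t]_+=\max\{t,0\},$$
which is visibly nonnegative and does not involve $\alpha_k$. The resulting proof uses only the basic Hilbert space facts listed in Section 2. As a by-product, $\{\alpha_k\}$ need not be monotone.

The energy and its use in Lemma 2.1 are our contribution; we have not met them elsewhere. The threshold $1/3$ and the idea of taking positive parts come from [1]. General sequences $\{\alpha_k\}$ were studied for inertial proximal algorithms by Attouch and Cabot [3], so we claim no priority for dropping monotonicity. The contraction estimate and the bound $\beta_k\ge1/2$ in Lemma 3.1 are familiar from [8, 9, 14, 15]. The passage to the weak limit uses arguments of Minty [12], Browder [5] and Opial [13], which we write out in full.

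The statement in [16] needs a correction. Its proof discards terms divided by the step size $b_k$, and it treats the sum of $F$ and the normal cone of $C$ as maximal monotone. Neither step follows from the printed hypotheses, and Section 4 shows that the theorem is false as printed. We therefore assume that $\inf_k b_k>0$ and that $F$ is hemicontinuous on $C$. Remark 3.1 shows that our proof also works under just the two properties tacitly used in [16].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use three textbook facts [4]. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and
$$\langle x-P_Cx,\;P_Cx-z\rangle\ge0,\qquad\forall x\in H,\ z\in C.\tag{2.1}$$
Also, if $x_k\rightharpoonup\hat x$, then for every $z\in H$,
$$\|x_k-z\|^2-\|x_k-\hat x\|^2=2\langle x_k-\hat x,\hat x-z\rangle+\|\hat x-z\|^2\to\|\hat x-z\|^2.\tag{2.2}$$

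The following lemma contains the whole analysis of inertia.

**Lemma 2.1.** *Let $\{x_k\}_{k\ge0}\subset H$, $u\in H$ and $w_k=x_k+\alpha_k(x_k-x_{k-1})$, where $0\le\alpha_k\le\alpha<1/3$. Suppose that*
$$\langle x_{k+1}-w_k,\;x_{k+1}-u\rangle\le0,\qquad\forall k\ge1.\tag{2.3}$$
*Then $x_k-x_{k-1}\to0$ and $\{\|x_k-u\|\}$ converges.*

*Proof.* Put
$$\Delta_k=x_k-x_{k-1},\qquad p_k=\langle\Delta_k,x_k-u\rangle,\qquad m_k=[p_k]_++\tfrac12\|\Delta_k\|^2.$$
Since $x_{k+1}-w_k=\Delta_{k+1}-\alpha_k\Delta_k$, (2.3) gives
$$p_{k+1}\le\alpha_k\big(p_k+\langle\Delta_k,\Delta_{k+1}\rangle\big)\le\alpha\big(m_k+\tfrac12\|\Delta_{k+1}\|^2\big).$$
The right side is nonnegative, so it also bounds $[p_{k+1}]_+$. Using the identity $\|x_{k+1}-u\|^2=\|x_k-u\|^2+2p_{k+1}-\|\Delta_{k+1}\|^2$ and then $3\alpha<1$, we obtain
$$\begin{aligned}\|x_{k+1}-u\|^2+m_{k+1}&\le\|x_k-u\|^2+3[p_{k+1}]_+-\tfrac12\|\Delta_{k+1}\|^2\\&\le\|x_k-u\|^2+3\alpha m_k.\end{aligned}\tag{2.4}$$
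Thus the nonnegative sequence $\|x_k-u\|^2+m_k$ drops by at least $(1-3\alpha)m_k$ at step $k$. Hence it converges and $m_k\to0$, which gives both assertions. □

## 3. The algorithm and its convergence

Fix $\gamma\in(0,2)$, $\mu\in(0,1)$, and sequences satisfying
$$0\le\alpha_k\le\alpha<\tfrac13,\qquad 0<\theta\le\theta_k\le\tfrac12.$$

**Algorithm 3.1** ([16]). Starting from $x_0,x_1\in H$, compute for $k\ge1$
$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=P_C(w_k-b_kF(w_k)),\\ d_k=w_k-y_k-b_k(F(w_k)-F(y_k)),\\ v_k=w_k-\gamma\beta_kd_k,\\ x_{k+1}=(1-\theta_k)w_k+\theta_kSv_k.\end{cases}\tag{3.1}$$
Here $b_k>0$ satisfies
$$b_k\|F(w_k)-F(y_k)\|\le\mu\|w_k-y_k\|,\tag{3.2}$$
and $\beta_k=\langle w_k-y_k,d_k\rangle/\|d_k\|^2$, with $\beta_k=0$ if $d_k=0$.

In [16] the iteration stops when $y_k=w_k$ or $d_k=0$. That test does not certify a fixed point of $S$, so we let the iteration continue. Every infinite sequence generated in [16] is still covered. We do not need the further requirements of [16] that $\alpha_1=0$, that $\{\alpha_k\}$ be nondecreasing, or that it stay away from zero.

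**Lemma 3.1.** *For all $k\ge1$, $z\in C$ and $u\in SOL(C,S,F)$,*
$$b_k\langle F(z),y_k-z\rangle\le\langle d_k,y_k-z\rangle,\tag{3.3}$$
$$(1-\mu)\|w_k-y_k\|\le\|d_k\|\le2\beta_k\|d_k\|,\tag{3.4}$$
$$2\langle x_{k+1}-w_k,\;x_{k+1}-u\rangle\le-\theta\gamma(2-\gamma)\|\beta_kd_k\|^2.\tag{3.5}$$

*Proof.* By (2.1), $\langle d_k-b_kF(y_k),y_k-z\rangle\ge0$. The monotonicity of $F$ turns this into (3.3).

Condition (3.2) says that $\|(w_k-y_k)-d_k\|\le\mu\|w_k-y_k\|$. The triangle inequality gives the first half of (3.4). Squaring instead, and using $\mu<1$, gives $\|d_k\|^2\le2\langle w_k-y_k,d_k\rangle=2\beta_k\|d_k\|^2$. This proves the second half and shows that $\beta_k\ge0$.

By (3.3) with $z=u$ and (1.1), we have $\langle d_k,y_k-u\rangle\ge0$, that is, $\langle d_k,w_k-u\rangle\ge\beta_k\|d_k\|^2$. Since $Su=u$, it follows that
$$\|Sv_k-u\|^2\le\|w_k-u-\gamma\beta_kd_k\|^2\le\|w_k-u\|^2-\gamma(2-\gamma)\|\beta_kd_k\|^2.$$
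Finally, $x_{k+1}-w_k=\theta_k(Sv_k-w_k)$ and $2\theta_k\le1$, so
$$\begin{aligned}2\langle x_{k+1}-w_k,x_{k+1}-u\rangle&=\theta_k\big(2\langle Sv_k-w_k,w_k-u\rangle+2\theta_k\|Sv_k-w_k\|^2\big)\\&\le\theta_k\big(\|Sv_k-u\|^2-\|w_k-u\|^2\big).\end{aligned}$$
The last two displays and $\theta_k\ge\theta$ give (3.5). □

**Theorem 3.1.** *Let $F$ be monotone on $H$ and hemicontinuous on $C$, let $S$ be nonexpansive on $H$, and let $SOL(C,S,F)\ne\varnothing$. If $\inf_kb_k>0$, then the sequence $\{x_k\}$ of Algorithm 3.1 converges weakly to a point of $SOL(C,S,F)$.*

*Proof.* By (3.5) and Lemma 2.1, $x_k-x_{k-1}\to0$ and $\{\|x_k-u\|\}$ converges for every solution $u$. In particular, $\{x_k\}$ is bounded, $w_k-x_k\to0$, and $\theta_k(Sv_k-w_k)=x_{k+1}-w_k\to0$. The left side of (3.5) therefore tends to zero, so $\beta_kd_k\to0$. By (3.1), (3.4) and the lower bounds on $b_k$ and $\theta_k$,
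$$d_k/b_k\to0,\qquad y_k-x_k\to0,\qquad v_k-x_k\to0,\qquad Sv_k-x_k\to0.\tag{3.6}$$

Let $x_k\rightharpoonup\hat x$ along a subsequence; all limits in $k$ in this paragraph and the next are taken along it. Then $y_k\rightharpoonup\hat x$, so $\hat x\in C$. Dividing (3.3) by $b_k$ and passing to the limit gives
$$\langle F(z),z-\hat x\rangle\ge0,\qquad\forall z\in C.\tag{3.7}$$
For $x\in C$, take $z=\hat x+t(x-\hat x)$, divide by $t$, and let $t\downarrow0$. Hemicontinuity yields $\langle F(\hat x),x-\hat x\rangle\ge0$.

Next, the nonexpansiveness of $S$ gives
$$\|x_k-S\hat x\|\le\|x_k-Sv_k\|+\|v_k-x_k\|+\|x_k-\hat x\|.$$
By (3.6) and boundedness, the limit in (2.2) with $z=S\hat x$ is at most zero. Hence $S\hat x=\hat x$, and $\hat x$ solves (1.1).

If $\hat x$ and $\tilde x$ are two weak sequential cluster points, both are solutions, so $\|x_k-\tilde x\|^2-\|x_k-\hat x\|^2$ converges. By (2.2), applied along the two subsequences, its limit equals both $\|\hat x-\tilde x\|^2$ and $-\|\hat x-\tilde x\|^2$. Thus $\hat x=\tilde x$, and the bounded sequence $\{x_k\}$ converges weakly to this solution. □

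**Remark 3.1.** Each added hypothesis is used once, and each can be replaced by the property that [16] takes for granted.

(i) The lower bound on $b_k$ serves only to obtain $d_k/b_k\to0$. Since $\|d_k\|\le(1+\mu)\|w_k-y_k\|$, it suffices that $\|w_k-y_k\|/b_k\to0$.

(ii) Hemicontinuity serves only to pass from (3.7) to the variational inequality. Suppose instead that $F+N_C$ is maximal monotone, where $N_C$ is the normal cone operator of $C$. Then (3.7) gives $\langle F(z)+n,z-\hat x\rangle\ge0$ for all $z\in C$ and $n\in N_C(z)$. Maximality yields $0\in F(\hat x)+N_C(\hat x)$, which is the same variational inequality.

## 4. Examples

We show that neither added hypothesis can simply be deleted. In both examples,
$$C=H,\quad S=I,\quad\gamma=1,\quad\mu=\tfrac23,\quad\theta_k=\tfrac12,\quad\alpha_1=0,\quad\alpha_k=\tfrac14\ \ (k\ge2).$$
These choices meet the conditions of [16]. There, the positive lower bound on $\alpha_k$ must be read for $k\ge2$, because $\alpha_1=0$.

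First take $H=\mathbb R$ and $F(s)=s$. Any $b_k\in(0,\tfrac23]$ satisfies (3.2), and (3.1) becomes
$$y_k=v_k=(1-b_k)w_k,\qquad x_{k+1}=(1-b_k/2)w_k.$$
For $a\ge0$, consider the sequence $x_k=a+(2/3)^k$. Its extrapolated points are $w_1=a+\tfrac23$ and $w_k=a+\tfrac78(2/3)^k$ for $k\ge2$. The algorithm generates this sequence with
$$b_k=\frac{2(w_k-x_{k+1})}{w_k}\in\big(0,\tfrac23\big].\tag{4.1}$$
Since $0<y_k<w_k$ and $d_k\neq0$, the stopping test of [16] is never met.

**Example 4.1** (vanishing step sizes). Take $a=1$. The mapping $F$ is Lipschitz continuous and strongly monotone, and the only solution is $0$. However, $x_k\to1$. Here $b_k\to0$.

**Example 4.2** (a discontinuous operator). On $H=\mathbb R^2$, with $\operatorname{sgn}0=0$, define
$$F(s,t)=([s]_+,\operatorname{sgn}t)\quad\text{for }(s,t)\ne(0,0),\qquad F(0,0)=(0,1).$$
This is a selection of the subdifferential of the convex function $\tfrac12[s]_+^2+|t|$, so it is monotone. The solution set is $\{(s,0):s<0\}$.

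On the half-line $\{(s,0):s>0\}$ the mapping $F$ is the identity, so the computation above applies with $a=0$. It gives $x_k=((2/3)^k,0)$, and (4.1) gives $b_1=2/3$ and $b_k=10/21$ for $k\ge2$. The step sizes are bounded away from zero, but the limit $(0,0)$ is not a solution.
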